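# Parallel Converters With Complex Droop Control: Global Stability Is PSPACE-Hard Just Beyond the Passivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** A single grid-connected converter with complex droop control has explicit global stability conditions, and instability of its second-order model takes the form of a limit cycle. This paper asks what remains of this picture for parallel converters on one bus. We use the standard reduced model: static lines with a common impedance angle, ideal inner loops, and no current limits. The number of converters and their lines, setpoints, and voltage gains may vary. A known passivity argument gives global stability when an explicit index $\chi$ is below one. We prove that, for every $\varepsilon>0$, deciding global asymptotic stability is PSPACE-hard among plants with $\chi<1+\varepsilon$ and parameters given in binary. This holds even if the equilibrium is unique and exponentially stable and every converter passes the single-converter global stability test. The proof rests on a realization theorem that covers all trajectories. For any continuous vector field and compact region, there is such a plant in which every trajectory either converges to the equilibrium or eventually follows that field in that region, up to a prescribed error and a rescaling of time. In particular, transient instability can be chaotic. The constructed plants are finely tuned worst cases.

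**Index Terms—** Complex droop control, computational complexity, dispatchable virtual oscillator control, grid-forming control, transient stability.

## I. Introduction

Grid-forming converters must stay synchronized after large disturbances. Complex droop control, also called dispatchable virtual oscillator control (dVOC), is attractive because this property can be proved for it. Almost global results for islanded networks were obtained in [1], [2]. For grid connection, He, Huang, Subotić, Häberle, and Dörfler [3] posed three questions: when equilibria exist, when they are globally stable, and how instability behaves. For the second-order model of one converter, they proved that an equilibrium always exists and gave an explicit sufficient condition for global stability. They also showed that trajectories are bounded and identified instability with limit cycles.

Actual installations consist of many converters behind one point of common coupling. The stability condition of [3] was extended to several converters by passivity in [4]. Considerable effort now goes into making decentralized certificates less conservative; see the survey [5]. This leaves two questions open. Can the conservatism be removed, so that a tractable condition characterizes global stability of a plant? And when the certificate fails, is the resulting instability still simple?

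Existing negative results do not settle these questions. Stability problems for general polynomial systems are NP-hard [6], and polynomial differential equations can carry out polynomial-space computations [7]. Arbitrary dynamics can be realized in competitive systems [8], in parabolic equations [9], and, over finite horizons, in replicator equations [10]. These constructions have many free interaction terms. A plant of parallel converters has very few: each unit has one complex state and a fixed cubic nonlinearity, and all units interact through a single bus voltage. Chaos has been observed numerically in oscillator populations with this kind of coupling [11], but we know of no realization or hardness theorem for them.

This paper answers both questions in the negative for the reduced model. The contributions are as follows.

- We prove a global realization theorem. The motions of a plant that do not converge to its equilibrium can be prescribed arbitrarily, up to a small error and a rescaling of time. Every other trajectory converges.
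- We prove that deciding global asymptotic stability of a plant is PSPACE-hard.
- We show that both phenomena begin at the passivity threshold. They are impossible for $\chi<1$ and occur for $\chi<1+\varepsilon$. They occur in plants with a unique, exponentially stable equilibrium whose converters all pass the test of [3].

Section II recalls the controller. Section III gives the plant model and the problem statement. Sections IV and V present the results on instability and on complexity, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Complex Droop Control

In the grid reference frame, the voltage $v_i\in\mathbb C$ of converter $i$ obeys [3]

$$\dot v_i=j\omega_\Delta v_i+\eta\Big[(\sigma_i+j\rho_i)v_i-e^{j\varphi}\imath_i+\alpha_i\Big(1-\frac{|v_i|^2}{v^{\star2}}\Big)v_i\Big].\tag{1}$$

Here $\imath_i$ is the output current, $\sigma_i+j\rho_i$ is the rotated and normalized power setpoint, and $\eta,\alpha_i>0$ are gains. For one converter behind an admittance $ye^{-j\varphi}$, the equilibrium-independent condition for global stability in [3] is

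$$\sigma_i+\alpha_i<y.\tag{2}$$

We repeatedly use the monotonicity of the cubic term:

$$\operatorname{Re}\{\overline{(a-b)}\,(|a|^2a-|b|^2b)\}\ge0,\qquad a,b\in\mathbb C.\tag{3}$$

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\circ$ for the entrywise product. A prime denotes the derivative in a rescaled time $\tau$. A *$\delta$-solution* of a vector field $F$ is a $C^1$ curve with $|\xi'-F(\xi)|_\infty\le\delta$. PSPACE is the class of problems solvable with polynomial memory; it contains NP. Auxiliary symbols are local to each appendix.

## III. Modeling and Stability Problem Statement

### A. Plant Model

A *plant* consists of $N$ converters (1) joined to one bus by admittances $y_ie^{-j\varphi}$. The bus is joined to a stiff grid of voltage $v_{\rm g}>0$ by $y_{\rm g}e^{-j\varphi}$, where $y_i,y_{\rm g}>0$. The network is static and the inner loops are ideal. With $Y:=y_{\rm g}+\sum_iy_i$ and time measured in units of $1/\eta$,

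$$\dot v_i=\lambda_iv_i-\frac{\alpha_i}{v^{\star2}}|v_i|^2v_i+y_iu,\qquad u=\frac{y_{\rm g}v_{\rm g}+\sum_iy_iv_i}{Y},\tag{4}$$

where $\lambda_i:=\sigma_i+\alpha_i-y_i+j(\rho_i+\omega_\Delta/\eta)$. The cubic terms make all trajectories uniformly ultimately bounded.

The parameters $\eta,\varphi,v^\star,v_{\rm g},\omega_\Delta$ are arbitrary and fixed throughout. The constructions choose only $N$, $y_{\rm g}$, and $y_i,\sigma_i,\rho_i,\alpha_i$.

### B. The Passivity Threshold

Define

$$\chi:=\max_i\frac{(\sigma_i+\alpha_i)\,Y}{y_i\,y_{\rm g}}.$$

For $N=1$, the inequality $\chi<1$ is (2). The following is the argument of [4], specialized to one bus.

**Proposition 1.** If $\chi<1$, the plant has a globally exponentially stable equilibrium.

*Proof.* Let $e$ be the difference of two solutions. By (3) and the Cauchy–Schwarz inequality,

$$\tfrac12\tfrac{d}{dt}\|e\|^2\le\sum_i\operatorname{Re}\lambda_i\,|e_i|^2+\frac{|\sum_iy_ie_i|^2}{Y}\le\sum_i\Big(\sigma_i+\alpha_i-\frac{y_iy_{\rm g}}{Y}\Big)|e_i|^2.$$

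Hence the flow is a strict contraction. ∎

### C. Stability Problem Statement

For $\varepsilon>0$, call a plant *$\varepsilon$-admissible* if it has the following properties.

- **(A1)** Every converter satisfies (2) with the short-circuit admittance at its terminal, that is, $\sigma_i+\alpha_i<y_i-y_i^2/Y$.
- **(A2)** The grid connection is strong: $\sum_iy_i\le\varepsilon y_{\rm g}$.
- **(A3)** There is exactly one equilibrium $v_{\rm s}$, and it is locally exponentially stable.

Conditions (A1) and (A2) imply $\chi<Y/y_{\rm g}\le1+\varepsilon$. An admissible plant thus passes the unit-level global test and the plant-level small-signal test, and it nearly satisfies Proposition 1. We ask:

1. Which nonconvergent motions can an admissible plant have?
2. How hard is it to decide whether it has any?

## IV. Transient Instability of a Plant

Let $F:\mathbb R^d\to\mathbb R^d$ and $\ell_1,\dots,\ell_p:\mathbb R^d\to\mathbb R$ be continuous. Put

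$$B_\delta:=\{\xi:\ \ell_j(\xi)\ge-\delta\text{ for all }j\},$$

and assume that $B_1$ is bounded. Any compact set is obtained as $B_0$ by taking $\ell_1$ to be minus the distance to it.

**Theorem 2 (Global realization).** For all $\varepsilon,\delta\in(0,1)$, there are an $\varepsilon$-admissible plant, a smooth output $\xi:\mathbb C^N\to\mathbb R^d$, and a time $\tau$ proportional to $t$, such that:

**(a)** Every trajectory either converges to $v_{\rm s}$ or, from some time on, has an output that is a $\delta$-solution of $F$ contained in $B_\delta$.

**(b)** There is a continuous map $\Sigma:B_0\to\mathbb C^N$ with $|\xi(\Sigma(\xi^0))-\xi^0|_\infty\le\delta$ and the following property. Starting from $\Sigma(\xi^0)$, or from any sufficiently close state, the output is a $\delta$-solution of $F$ for as long as it stays in $B_0$. If it stays in $B_0$ forever, the trajectory does not converge to $v_{\rm s}$.

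Up to scale and offset, each output coordinate is the squared magnitude of a Fourier coefficient of one converter's voltage, taken over a sliding window.

**Corollary 2.1 (Chaos).** For every $\varepsilon>0$, some $\varepsilon$-admissible plant has a compact forward invariant set with a Poincaré map of topological entropy at least $\log2$.

*Remark 1 (Mechanism).* The plant contains three kinds of converters.

- *Mode converters* are lightly damped and resonate at distinct slip frequencies. Their squared amplitudes $I_k$ are the slow variables.
- *Coupling converters* saturate slightly under the bus ripple. Their voltage gains set the influence of each mode on every other. Although the network is reciprocal and the gains are positive, every real interaction matrix can be obtained (Appendix A).
- *Guard converters* are detuned from one mode each by exactly their bandwidth. They add no cubic damping, but they add quintic damping and control the motion at large amplitudes.

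Together they make every trajectory eventually obey

$$I'\approx I\circ g(I),\qquad g_k(I)=\mu_k+\sum_lC_{kl}I_l-\beta_kI_k^2,\tag{5}$$

with arbitrary $\mu_k<0$, $\beta_k>0$, and $C$ (Appendix B). Some modes then act as fuses, which extinguish all oscillations when a constraint is violated (Appendix C).

## V. Complexity of Global Stability

Set $\eta=v^\star=v_{\rm g}=1$ and $\omega_\Delta=0$. A plant is then specified by $y_{\rm g}$ and $y_i,\sigma_i,\rho_i,\alpha_i$, given as rational numbers in binary.

**Theorem 3 (Hardness).** Fix $\varepsilon>0$. Deciding whether $v_{\rm s}$ is globally asymptotically stable is PSPACE-hard under polynomial-time reductions, even when the input is guaranteed to be $\varepsilon$-admissible.

**Corollary 3.1.** Unless P = PSPACE, no condition that can be checked in polynomial time is necessary and sufficient for global stability of admissible plants. Unless NP = PSPACE, no class of polynomial-size certificates, verifiable in polynomial time, certifies exactly the globally stable admissible plants.

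This is immediate from Theorem 3. The second statement covers, for example, Lyapunov functions with polynomial-size rational sum-of-squares certificates.

*Remark 2 (Sharpness).* On plants with $\chi<1$, the answer is always "stable". On plants with $\chi<1+\varepsilon$, the problem is PSPACE-hard. Conditions that use more information than $\chi$, such as the equilibrium-dependent ones in [3], [4], can still certify particular plants with $\chi>1$.

*Remark 3 (Scope).* These are worst-case results. The number of converters is unbounded, the voltage gains differ between converters, and (A1) holds with a thin margin. The parameters have polynomially many bits but exponentially large ratios. The oscillations are large compared with $v_{\rm g}$, as during a deep voltage dip. No claim is made for a fixed number of converters, for parameters of bounded precision, or for models with line dynamics or current limits.

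## VI. Conclusion

In the reduced model, boundedness survives the passage from one converter to a plant, but the limit-cycle description of instability does not. Arbitrarily close to the passivity threshold, a plant can hide any prescribed dynamics behind a unique, exponentially stable equilibrium, and deciding global stability is PSPACE-hard. Under the usual complexity assumptions, every tractable general certificate must therefore remain conservative. It remains open which restrictions on parameter spread or stability margins make an exact test tractable.

## Appendix A: Programming the Mode Interactions

Let $\omega_k:=2^k$ for $k=1,\dots,n$. For $\lambda=-\gamma+j\rho$ with $\gamma>0$, define

$$a_k(\lambda):=\frac1{j\omega_k-\lambda},\qquad K_{kl}(\lambda):=\operatorname{Re}\{a_k^2\}\,|a_l|^2.$$

**Lemma 4.** Every real $n\times n$ matrix is a finite sum $\sum_mc_mK(\lambda_m)$ with $c_m>0$ and $\operatorname{Re}\lambda_m<0$. For a rational matrix, rational $c_m,\lambda_m$ can be computed in polynomial time.

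*Proof.* Put $f_V:=\sum_{k,l}V_{kl}K_{kl}$. We construct, in time polynomial in $n$, a set $\Lambda$ of rational points such that $f_V\ge0$ on $\Lambda$ forces $V=0$. By Farkas' lemma, the matrices $K(\lambda)$ with $\lambda\in\Lambda$ then positively span all matrices. Linear programming finds the weights, and zero weights are dropped.

*1) Two facts for $V$ with zero diagonal.* Let $k\ne l$. The function $\gamma K_{kl}$ is integrable on the half-plane $\gamma>0$. It is $O(1/r)$ at distance $r$ from the *poles* $(\gamma,\rho)=(0,\omega_i)$, and $O(r^{-3})$ at infinity. Since $\gamma|a_l|^2/\pi$ is a Poisson kernel in $\rho$,

$$\int_0^\infty\!\!\int_{\mathbb R}\gamma\,a_k^2|a_l|^2\,d\rho\,d\gamma=\int_0^\infty\frac{\pi\,d\gamma}{(2\gamma+j(\omega_k-\omega_l))^2}=\frac{\pi}{2j(\omega_k-\omega_l)}.$$

This number is imaginary. Therefore

$$\iint\gamma f_V\,d\rho\,d\gamma=0.\tag{6}$$

Next, $f_V\equiv0$ implies $V=0$. To see this, treat $z=\gamma-j\rho$ and $w=\gamma+j\rho$ as independent variables. The coefficient of the double pole of $2f_V$ at $z=-j\omega_k$ is

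$$\sum_{l\ne k}\frac{V_{kl}}{j(\omega_l-\omega_k)(w-j\omega_l)},$$

which vanishes only if all $V_{kl}$ vanish.

Over a common denominator, the numerator of $f_V$ has degree at most $4n$ in each of $\gamma,\rho$. Evaluation on the grid $\{1,\dots,4n+1\}^2$ is therefore injective. By Cramer's rule, there is a polynomial $P$ such that

$$\max_{\rm grid}|f_V|\ge2^{-P(n)}\max_{k,l}|V_{kl}|.\tag{7}$$

*2) The set $\Lambda$.* Let $L$ be a large integer, polynomial in $n$, and put $e:=2^{-4L}$. Start with the square $[0,2^{L+1}]\times[-2^L,2^L]$. Quarter any square whose side exceeds one tenth of the distance from its center to the nearest pole. Stop at side $2^{-L}$ and discard the squares that still violate this rule. There remain $O(nL)$ squares.

Let $V^\circ$ have zero diagonal and entries in $[-1,1]$, and put $T:=\gamma f_{V^\circ}$. By (6) and the decay estimates above,

$$\sum_S\int_ST=O(n^32^{-L}),\tag{8}$$

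where the sum is over the remaining squares.

Consider such a square $S$, of side $s$. The function $T$ is holomorphic and bounded by $2^{O(L)}$ on the polydisc of radius $2s$ about its center. Hence there is $D=O(L)$ such that $T$ is within $e$, on $S$, of a polynomial $p_S$ of degree at most $D$ in each variable.

Divide each side of each $S$ into $1024D^6$ equal parts, and put all cell centers into $\Lambda$. Also add the points $j\omega_k-r$ and $j\omega_k-(1+2j)r$ for each $k$, with $r>0$ chosen below.

*3) Contradiction.* Suppose that $f_V\ge0$ on $\Lambda$ and $\max|V_{kl}|=1$. At the two added points, $K_{kk}$ equals $r^{-4}$ and $-\frac3{125}r^{-4}$, while all other entries are at most $r^{-2}$ in modulus. Thus $|V_{kk}|\le42n^2r^2$. For a suitable $r=2^{-O(L)}$, the diagonal of $V$ contributes at most $e$ to $|\gamma f_V|$ on every remaining square.

Let $V^\circ$ be the off-diagonal part of $V$. Then $p_S\ge-2e$ at the cell centers. Write $m_S:=\max_S|p_S|$. Markov's inequality bounds each partial derivative of $p_S$ on $S$ by $2D^2m_S/s$. Consequently:

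- $p_S\ge-2e-m_S/(512D^4)$ on all of $S$;
- $|p_S|\ge m_S/2$ on a subsquare of side $s/(8D^2)$.

It follows that $\int_ST\ge|S|\,\big(m_S/(256D^4)-5e\big)$. With (8), this gives

$$\sum_S|S|\,m_S=O(D^4n^32^{-L}).$$

However, the grid point provided by (7) has distance at least $1$ from the poles. It therefore lies in a square of side at least $1/22$, and there $m_S\ge2^{-P(n)}-e$. This is a contradiction when $L$ is a sufficiently large polynomial in $n$. ∎

## Appendix B: Global Realization of the Amplitude Equations

We first normalize (4). Consider

$$\dot{\tilde v}_i=\lambda_i\tilde v_i-\tilde\alpha_i|\tilde v_i|^2\tilde v_i+\nu_iU,\qquad U=u_0+\sum_i\tilde v_i,\tag{9}$$

with arbitrary $\tilde\alpha_i,\nu_i,u_0>0$ and $\lambda_i\in\mathbb C$. Every such system is a plant satisfying (A2). Indeed, take $Y$ large and set

$$y_i=\sqrt{\nu_iY},\quad y_{\rm g}=Y-\sum_iy_i,\quad c_0=\frac{u_0Y}{y_{\rm g}v_{\rm g}},\quad\alpha_i=\tilde\alpha_i\Big(\frac{c_0y_iv^\star}{Y}\Big)^2.$$

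Choose the setpoints to produce $\lambda_i$. Then $\tilde v_i=c_0y_iv_i/Y$ turns (4) into (9). Condition (A1) becomes $\operatorname{Re}\lambda_i+\nu_i<0$.

**Proposition 5.** Let $g$ be as in (5), with $\mu_k<0$ and $\beta_k>0$ for $k=1,\dots,n$. There is $\iota>0$ with the following property. For all $R_0,\zeta,\varepsilon>0$, there are an $\varepsilon$-admissible plant, a smooth map $I:\mathbb C^N\to[0,\infty)^n$ with $I(v_{\rm s})=0$, a rescaled time $\tau$, and a forward invariant set $\mathcal G$ that every trajectory enters, such that:

1. On $\mathcal G$, the map $I$ is bounded and $|I'-I\circ g(I)|_\infty\le\zeta$.
2. Every state in $\mathcal G$ with $\sum_kI_k\le\iota$ is attracted to $v_{\rm s}$.
3. There is a continuous $\Sigma:[0,R_0]^n\to\operatorname{int}\mathcal G$ with $|I(\Sigma(I^0))-I^0|_\infty\le\zeta$.

If the data are rational and each $2\beta_k$ is the square of a rational, then $\iota$ and a rational plant can be computed in polynomial time.

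*Proof.*

*1) The plant.* By Lemma 4, choose $\lambda_m=-\gamma_m+j\rho_m$ and $c_m>0$ such that

$$-2(2-\mathbb 1_{k=l})\sum_mc_mK_{kl}(\lambda_m)=C_{kl}.\tag{10}$$

Put $M_1:=5\sqrt n\sum_m\gamma_m^{-1}$. Choose $b>0$ small, and then $R_1$ large, so that

$$G_k:=\frac{8\beta_k}{b^2}\ge5\sqrt n\,(M_1+2),\qquad\Big(\frac{4\sqrt n}{bR_1}\Big)^{1/3}\sum_kG_k\le1.\tag{11}$$

Let $h>0$ be small and let $\varrho_0\in(0,1]$. Set $\kappa:=h^3$, $u_0:=\kappa^2\varrho_0$, and

$$\theta_k:=\tfrac12h^2\mu_k-\tfrac12G_k-\sum_m\operatorname{Re}a_k(\lambda_m)\le-\tfrac12G_k.$$

The mode, coupling, and guard converters are, respectively,

$$\begin{aligned}
\dot x_k&=(j\omega_k-\kappa^2+\kappa^3\theta_k)x_k-\kappa^4|x_k|^2x_k+\kappa^2U,\\
\dot w_m&=\lambda_mw_m-h^2c_m|w_m|^2w_m+U,\\
\dot s_k&=j\omega_ks_k+\kappa\big[-(1+j)s_k-hb|s_k|^2s_k+U\big],
\end{aligned}\tag{12}$$

with

$$U=u_0+\sum_kx_k+\kappa\sum_mw_m+\kappa\sum_kG_ks_k.$$

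In the variables $x_k$, $\kappa w_m$, $\kappa G_ks_k$, this is (9) with weights $\kappa^2$, $\kappa$, $\kappa^2G_k$. Condition (A1) holds for small $h$.

Below, the constants in $O(\cdot)$ depend only on $g$ and $R_0$. They do not depend on $h$, $\varrho_0$, time, or the trajectory.

*2) An absorbing set.* Define

$$\varrho:=\|x\|+\varrho_0,\qquad W:=\max_{m,k}\{|w_m|,|s_k|\},\qquad M_0:=4\sqrt n/\gamma_0,$$

where $\gamma_0:=\min\{1,\min_m\gamma_m\}$. We have $|U|\le\sqrt n\varrho+O(\kappa W)$.

If $W\ge M_0\varrho$, then $|U|\le\gamma_0W/2$, so $W$ decreases at rate at least $\kappa W/2$. If $W\le M_0\varrho$, then $|U|\le2\sqrt n\varrho$. In both cases,

$$\tfrac d{dt}\|x\|\le\kappa^2\sqrt n\,|U|-\kappa^4\|x\|^3/n.\tag{13}$$

Let

$$\mathcal K:=\{W\le M_0\varrho,\ \kappa\|x\|\le3n\},\qquad X_k:=e^{-j\omega_kt}x_k.$$

On $\mathcal K$,

$$\dot X=O(\kappa^2\varrho),\qquad U=\sum_kx_k+O(\kappa\varrho).\tag{14}$$

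These bounds and (13) show that $\mathcal K$ is forward invariant.

Every trajectory enters $\mathcal K$. It is bounded, and $\limsup W\le M_0\limsup\varrho$. Hence (13) gives $\kappa\limsup\|x\|\le2n$. Moreover, $W$ cannot decay exponentially forever while remaining above $M_0\varrho_0$.

Put $T_0:=\kappa^{-3/2}$, and let $\mathcal K_1$ be the image of $\mathcal K$ under the time-$T_0$ flow. Suppose that the state at time $t$ lies in $\mathcal K_1$. By (14), $\varrho$ changes only by a factor $1+O(\sqrt\kappa)$ on $[t-T_0,t+2\pi]$. Also, $e^{-\kappa T_0}\le\kappa$. All estimates below concern such states, with $\varrho=\varrho(t)$.

*3) Averaging.* Define

$$z_k(t):=\frac1{2\pi}\int_t^{t+2\pi}X_k,\qquad I_k:=|z_k|^2.$$

Then $I_k$ is a smooth function of the state at time $t$, and it vanishes at every equilibrium. On $[t,t+2\pi]$, we have $X=z+O(\kappa^2\varrho)$.

Write $\langle\cdot\rangle_k$ for the mean over this interval after multiplication by $e^{-j\omega_kt}$. The frequencies are distinct integers, so (12) gives

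$$\dot z_k=\kappa^3\Big[\theta_kz_k+\Big\langle\sum_mw_m+\sum_lG_ls_l\Big\rangle_k\Big]-\kappa^4|z_k|^2z_k+O(\kappa^4\varrho).\tag{15}$$

*4) Large amplitudes: $h\varrho^2\ge R_1$.* On the whole window, $|U|\le4\sqrt n\varrho$. Scalar comparison in (12) gives, on $[t,t+2\pi]$,

$$\sum_m|w_m|\le M_1\varrho,\qquad|s_l|\le\Big(\frac{4\sqrt n\varrho}{hb}\Big)^{1/3}+O(\kappa\varrho).$$

By (11), the averaged term and the remainder in (15) together have modulus at most $\kappa^3(M_1+2)\varrho$. Since $\varrho\le2\|z\|$ and $\theta_k\le-G_k/2$, we obtain

$$\tfrac d{dt}\|z\|\le-\kappa^3\|z\|.\tag{16}$$

*5) Moderate amplitudes: $h\varrho^2\le R_1$.* We use the following consequence of (3). Suppose that a function of size $O(\varrho)$ satisfies the equation of $w_m$ or $s_k$ on the window, with defect at most $\Delta$. Then on $[t,t+2\pi]$ it differs from the true state by at most $\Delta/\gamma+O(\kappa\varrho)$. Here $\gamma=\gamma_m$ for $w_m$ and $\gamma=\kappa$ for $s_k$.

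For a coupling converter, write $a_k=a_k(\lambda_m)$ and put

$$w^{(1)}:=\sum_ka_kx_k,\qquad w^{(3)}:=\sum_{k,l,i}\frac{a_ka_l\bar a_i\,x_kx_l\bar x_i}{j(\omega_k+\omega_l-\omega_i)-\lambda_m}.$$

If $X$ were constant, these would satisfy

$$\dot w^{(1)}=\lambda_mw^{(1)}+\sum_kx_k,\qquad\dot w^{(3)}=\lambda_mw^{(3)}+|w^{(1)}|^2w^{(1)}.$$

By (14), the function $w^{(1)}-h^2c_mw^{(3)}$ therefore has defect $O(\kappa\varrho+h^4\varrho^5)$. Hence

$$w_m=w^{(1)}-h^2c_mw^{(3)}+O\big(h^3(\varrho+\varrho^3)\big).$$

A sum of two powers of two determines its summands. Thus, up to an error of the same order,

$$\langle w_m\rangle_k=\Big[a_k-h^2c_ma_k^2\sum_l(2-\mathbb 1_{k=l})|a_l|^2I_l\Big]z_k.\tag{17}$$

For a guard converter, let $\Phi(x)$ be the unique solution of $(1+j)\Phi+hb|\Phi|^2\Phi=x$. Explicitly,

$$\Phi(x)=\frac{x}{1+r+j},\qquad r\big((1+r)^2+1\big)=hb|x|^2,\quad r\ge0.$$

The map $\Phi$ commutes with rotations, and it is $1$-Lipschitz by (3). The function

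$$\Phi(x_k)+\kappa\sum_{l\ne k}\frac{x_l}{j(\omega_l-\omega_k)}$$

satisfies the equation of $s_k$ with defect $O(\kappa^2\varrho)$. Hence $s_k=\Phi(x_k)+O(\kappa\varrho)$, and

$$\langle s_l\rangle_k=\mathbb 1_{k=l}\,\Phi(z_k)+O(\kappa\varrho).\tag{18}$$

Moreover,

$$\operatorname{Re}\frac1{1+r+j}=\frac12-\psi(hb|x|^2),\qquad\psi:=\frac{r^2}{2((1+r)^2+1)}.$$

The function $\psi$ satisfies $\psi(p)=p^2/16+O(p^3)$. On bounded intervals, it is at least a positive constant times $p^2$.

Insert (17) and (18) into (15), use (10), and set $\tau:=\kappa^3h^2t$. This gives

$$I_k'=I_k\Big[\mu_k+(CI)_k-\frac{2G_k}{h^2}\psi(hbI_k)\Big]+O(h)\sqrt{I_k}\,(\varrho+\varrho^3).\tag{19}$$

In the sum of (19) over $k$, the guard terms contribute at most a negative constant times $\|z\|^6$. For $\|z\|\ge1$, the other terms are $O(\|z\|^4)$. So there is $R\ge2nR_0$, independent of $h$ and $\varrho_0$, such that $(\|z\|^2)'\le-1$ whenever $\|z\|^2\ge R$.

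Together with (16), this shows that

$$\mathcal G:=\mathcal K_1\cap\{\|z\|^2\le R\}$$

is forward invariant and absorbs every trajectory. On $\mathcal G$, (11) and (19) reduce to

$$I_k'=I_kg_k(I)+O(h)\sqrt{I_k}\,(\|z\|+\varrho_0).\tag{20}$$

This proves property 1 for small $h$.

For property 3, let $\Sigma(I^0)$ be the state reached at time $T_0$ from $x_k=\sqrt{I_k^0}$, $w=s=0$. This initial state is interior to $\mathcal K$, and (14) gives $I(\Sigma(I^0))=I^0+O(\sqrt\kappa)$.

*6) The equilibrium.* We first show that the linear part of (12) is Hurwitz. An eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ would satisfy $\sum_i\nu_i/(\lambda-\lambda_i)=1$, in the notation of (9).

The coupling and guard converters contribute $O(\kappa)$ to this sum. Hence $\lambda=j\omega_k+O(\kappa^2)$ for some $k$. All terms except that of mode $k$ then add up to

$$\kappa\Big[\sum_ma_k(\lambda_m)+\frac{G_k}{1+j}\Big]+O(\kappa^2).$$

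Solving for $\lambda$ gives $\operatorname{Re}\lambda=\kappa^3h^2\mu_k/2+O(\kappa^4)<0$, a contradiction.

Now fix $h$. The Lyapunov equation supplies a norm and a ball about the origin on which the flow is strictly contracting. This ball does not depend on $u_0$. For small $\varrho_0$, it is forward invariant, so it contains an exponentially stable equilibrium $v_{\rm s}$ that attracts it. Take $\varrho_0$ so small that the ball also contains every state of $\mathcal K$ with $\|z\|\le\varrho_0$.

Choose $\iota$ so that $g_k(I)\le\mu_k/2$ for all $k$ whenever $\sum_lI_l\le\iota$. In this region, (20) shows that $\|z\|$ decreases until it is at most $\varrho_0$, provided $h$ was chosen small. This proves property 2. Every equilibrium lies in $\mathcal G$ and has $I=0$, so it equals $v_{\rm s}$. Thus (A3) holds.

*7) Computation.* The constants above arise from a fixed number of stages of sums, products, quotients, and roots of the data and of the output of Lemma 4. They and their reciprocals are therefore bounded by $2^{\rm poly}$, with a fixed polynomial in the input length. So $h=2^{-\rm poly}$ suffices.

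The Lyapunov equation is a rational linear system, so $\varrho_0=2^{-\rm poly}$ suffices as well. Taking $b$ rational and $h$ and $Y$ to be integer powers of four makes every $y_i$ rational. ∎

## Appendix C: Proof of Theorem 2

The next lemma confines all nonconvergent motion to a prescribed polyhedron.

**Lemma 6 (Fuses).** Let $f$ have the form (5) in variables $J\in[0,\infty)^{n_0}$, with $\beta_k>0$ and $\mu_k$ of any sign. Let $\ell_1,\dots,\ell_p$ be affine with $p\ge1$, and let $R_0,\varepsilon>0$ and $\delta\in(0,1)$. There is an $\varepsilon$-admissible plant with a smooth output $J$ such that:

**(a)** Every trajectory converges to $v_{\rm s}$ or eventually satisfies $|J'-J\circ f(J)|_\infty\le\delta$ and $\ell_j(J)\ge-\delta$ for all $j$.

**(b)** There is a continuous $\Sigma$ on $[0,R_0]^{n_0}$ with $|J(\Sigma(J^0))-J^0|_\infty<\delta$. From $\Sigma(J^0)$ and from nearby states, $|J'-J\circ f(J)|_\infty\le\delta$ holds for as long as all $\ell_j(J)\ge\delta$. If this lasts forever, the trajectory does not converge to $v_{\rm s}$.

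The construction takes polynomial time under the rationality assumptions of Proposition 5.

*Proof.* Choose $\Theta_0\ge R_0+2$ so that, for all $\Theta\ge\Theta_0$ and $J\in[0,\Theta]^{n_0}$,

$$f_k(J)+\Theta\le-1\ \text{ if }J_k=\Theta,\qquad\ell_j(J)+\Theta\le\Theta^2-1.$$

Let $D\ge\Theta_0$ bound $|f_k|$ and $|\ell_j|$ on $[0,\Theta_0]^{n_0}$. Let it also bound $|\ell_j(J)'|$ there whenever $|J'-J\circ f(J)|_\infty\le1$. Set

$$L:=2D+2,\qquad\epsilon:=\frac{\delta}{8LpD^2},\qquad\Omega\ge\frac{100D^2}{\epsilon\delta^2},$$

with $\Omega$ an odd power of two.

Add variables $Z_1,\dots,Z_p$, put $S:=\sum_j(Z_j-1)$, and define the rates

$$g_{J_k}:=f_k(J)+LS,\qquad g_{Z_j}:=\Omega\big[-(Z_j-1)^2+\epsilon^2(\ell_j(J)+LS)\big].$$

They have the form (5) and are negative at the origin. Apply Proposition 5, with $\zeta$ small compared with $\delta$, $\epsilon$, $\Omega\epsilon^2\delta$, and $\min\{1,\Omega\epsilon^2\}\,\iota/(n_0+p)$. We work in $\mathcal G$.

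*1) Bounds.* Let $\Theta:=\max_{k,j}\{J_k,(Z_j-1)/\epsilon\}$. Then $LS\le\Theta$ whenever $\Theta\ge0$. If $\Theta\ge\Theta_0$, a variable attaining the maximum has rate at most $-1$ or $-\Omega\epsilon^2$. Thus the set $\{\Theta\le\Theta_0\}$ is absorbing and forward invariant. On it, $LS\le1$.

*2) A fuse blows.* If $Z_j\le1-2D\epsilon$, then

$$g_{Z_j}\le\Omega\epsilon^2(-4D^2+D+1)\le-\Omega\epsilon^2.$$

Hence $Z_j$ falls below $1/4$ and stays there. From then on, $S\le-1/2$ and $LS\le-D-1$. All rates are at most $-\min\{1,\Omega\epsilon^2\}$, so the sum of all variables falls below $\iota$. The trajectory converges to $v_{\rm s}$.

*3) No fuse blows.* Otherwise, all $Z_j$ eventually stay in $[1-2D\epsilon,1+D\epsilon]$. Then $|LS|\le\delta/(4D)$, which gives $|J'-J\circ f(J)|_\infty\le\delta$.

Suppose that $\ell_j(J)\le-\delta$ at such a time. Then $\ell_j(J)\le-\delta/2$ for a duration $\delta/(2D)$, during which $Z_j'\le-\Omega\epsilon^2\delta/16$. So $Z_j$ drops by more than $3D\epsilon$, which is impossible. This proves (a).

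*4) Initialization.* Apply property 3 of Proposition 5 to $J^0$ and $Z_j=1+\epsilon/2$. Then $\Theta<\Theta_0$ and $Z_j>1$ initially, also for nearby states. While all $\ell_j\ge\delta$ and all $Z_j\ge1$, we have $Z_j'\ge\Omega\epsilon^2\delta-\zeta>0$ at $Z_j=1$. Hence the fuses stay in $[1,1+D\epsilon]$, and the first estimate of step 3 applies. Since all variables vanish at $v_{\rm s}$, this proves (b). ∎

*Proof of Theorem 2.* Choose a rational box $Q$ containing the $1$-neighborhood of $B_1$. Translate the coordinates so that $Q\subset[1,\infty)^d$.

The functions $\sqrt{A(\xi)}$, with $A$ affine and $A(Q)\subset[1,4]$, span a dense subspace of $C(Q)$. This is the usual ridge-function argument [12]. Finite differences in $t$ of $\sqrt{2+t\,a\cdot\xi}$ at $t=0$ approximate nonzero multiples of every power $(a\cdot\xi)^r$, and these powers span the polynomials.

We can therefore choose finitely many rational $A_i$, $P_{ki}$, and $\tilde P_{ji}$ such that, on $Q$,

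$$\Big|\xi_k\Big(\sum_iP_{ki}\sqrt{A_i}-2\xi_k^2\Big)-F_k\Big|\le\frac\delta4,\qquad\Big|\sum_i\tilde P_{ji}\sqrt{A_i}-\ell_j\Big|\le\frac\delta8.\tag{21}$$

Apply Lemma 6 to $J=(\xi,H)$, with a tolerance $\delta_1\le\delta/16$, the rates

$$f_{\xi_k}=\sum_iP_{ki}H_i-2\xi_k^2,\qquad f_{H_i}=\Omega_0\big(A_i(\xi)-H_i^2\big),$$

and the following affine constraint functions:

- the inward signed distance of $\xi$ to each face of $Q$, minus $1/2$;
- $H_i-3/4$ and $5/2-H_i$;
- $\sum_i\tilde P_{ji}H_i+\delta/2$.

Suppose that these functions are at least $-\delta_1$ and that the differential inequality of Lemma 6 holds. Then $\xi\in Q$ and $H_i\in[1/2,3]$, so $\xi'$ is bounded independently of $\Omega_0$. The errors $E_i:=H_i-\sqrt{A_i(\xi)}$ satisfy

$$E_i'=-\Omega_0H_i\big(H_i+\sqrt{A_i}\big)E_i+O(1),$$

with a constant independent of $\Omega_0$.

Choose $e_1\le1/8$ so that errors $|E|_\infty\le e_1$ change each expression in (21) by at most $\delta/8$. Take $\Omega_0$ to be a large odd power of two. Then, as long as the supposition holds, $|E|_\infty$ falls below $e_1$ and cannot return to $e_1$. When $|E|_\infty\le e_1$, (21) gives $|\xi'-F(\xi)|_\infty\le\delta$ and $\ell_j(\xi)\ge-\delta$. Thus Lemma 6(a) proves part (a).

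For part (b), start from $J^0=(\xi^0,\sqrt{A(\xi^0)})$. Take $\delta_1$ so small that $|E|_\infty<e_1$ initially. If $\xi\in B_0$ and $|E|_\infty\le e_1$, every affine constraint function exceeds $\delta_1$. So Lemma 6(b) applies and keeps $|E|_\infty<e_1$ for as long as $\xi\in B_0$. This proves part (b). ∎

Once the approximations (21) are given, this construction takes polynomial time.

## Appendix D: Proofs of Theorem 3 and Corollary 2.1

Both proofs use a clock that alternately updates two registers, a device due to Branicky [13]. The clock $c\in\mathbb C$ obeys

$$c'=jc+(1-|c|^2)c.$$

Let $\delta\le1/200$. For $\delta$-solutions, the annulus $3/4\le|c|\le5/4$ is forward invariant. While $0.7\le|c|\le1.3$, the angular speed is within $0.011$ of one. Each half-turn then lasts less than $4$, and the integral of $|\operatorname{Im}c|$ over it exceeds $1.3$. Put

$$c^\pm:=10\max\{\pm\operatorname{Im}c,0\}.$$

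*Proof of Theorem 3.*

*1) A PSPACE-hard problem.* Consider maps $\Gamma:\{0,1\}^s\to\{0,1\}^s$ whose coordinates each depend on at most two bits. Call $\Gamma$ *mortal* if every orbit reaches a state with first bit $1$. Deciding mortality is PSPACE-hard, as follows.

Given a polynomial-space machine and an input, build a circuit acting on a configuration, a counter, and a flag. The circuit advances the configuration and increments the counter. When the counter overflows, it restores the initial configuration. It sets the flag exactly when the configuration is accepting. Make the counter period longer than the number of configurations.

Every orbit then runs through the whole computation. So every orbit raises the flag if the machine accepts. If the machine rejects, the orbit of the initial state never does.

Now arrange the circuit in layers of fan-in two, and feed the last layer into the first. Let $\Gamma$ update all gates simultaneously, with the output flag as the first bit. This runs interleaved copies of the same iteration. Hence $\Gamma$ is mortal if the machine accepts. If it rejects, initializing every layer consistently with the initial state gives an orbit with first bit always $0$.

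*2) The vector field.* Let $\operatorname{rd}:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $1/3$ and to $1$ above $2/3$. Let $\hat\Gamma$ be the multilinear extension of $\Gamma$, composed with $\operatorname{rd}$ in each argument. The field $F$ consists of the clock and

$$\hat r_i'=c^+\big(\hat\Gamma_i(r)-\hat r_i\big),\qquad r_i'=c^-\big(\operatorname{rd}(\hat r_i)-r_i\big).$$

The constraints, each written as $\ell_j\ge0$ by taking the difference of its two sides, are

$$\tfrac34\le|c|\le\tfrac54,\quad-1\le r_i,\hat r_i\le2,\quad\max\{\operatorname{Im}c,0\}\operatorname{dist}(r_i,\{0,1\})\le\tfrac18,\quad r_1\le\tfrac12.$$

Take $\delta=1/200$ and apply Theorem 2.

Up to relabeling, each component of $F$ and each $\ell_j$ belongs to a fixed finite list of functions of boundedly many variables. The box $Q$ can be taken to be a fixed interval in each coordinate. The approximations (21) can therefore be fixed once and for all, and the plant is computed from $\Gamma$ in polynomial time.

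*3) One clock turn.* Consider a $\delta$-solution in $B_\delta$. During a half-turn, an idle register moves by at most $0.02$. An active register with a constant target ends within $3e^{-13}+0.02<0.021$ of it. Throughout, it stays within $0.02$ of the segment from its initial value to the target.

Suppose that $r$ is within $1/3$ of a Boolean vector $\mathbf b$ during an upper half-turn. Then $\hat r$ is within $0.041$ of $\Gamma(\mathbf b)$ during the next lower half-turn. Hence $r$ is within $0.041$ of $\Gamma(\mathbf b)$ during the next upper half-turn. From then on, $r$ follows the orbit of $\mathbf b$.

*4) Mortal $\Gamma$.* Suppose that a trajectory does not converge to $v_{\rm s}$. By Theorem 2(a), its output is eventually a $\delta$-solution in $B_\delta$.

When $\arg c=\pi/2$, the third constraint places each $r_i$ within $0.13/0.745<0.18$ of $\{0,1\}$. So $r$ is within $0.2$ of a Boolean vector throughout that half-turn. By step 3, it follows an orbit of $\Gamma$. The first bit of this orbit eventually equals $1$, which contradicts $r_1\le1/2+\delta$. Thus every trajectory converges, and $v_{\rm s}$ is globally asymptotically stable.

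*5) Nonmortal $\Gamma$.* Choose $\mathbf b$ whose orbit always has first bit $0$. Apply Theorem 2(b) at $(c,r,\hat r)=(j,\mathbf b,\Gamma(\mathbf b))$.

By step 3, the registers stay in $[-0.1,1.1]$ and $r_1\le0.1$. During upper half-turns, $r$ is within $0.05$ of a Boolean vector. All constraints therefore hold strictly, and the output never leaves $B_0$. This trajectory does not converge to $v_{\rm s}$.

Hence the plant is globally asymptotically stable if and only if $\Gamma$ is mortal. ∎

*Proof of Corollary 2.1.* Let $\Psi(r):=r/\max\{|r|,1/2\}$ for $r\in\mathbb C$. Use the clock with two complex registers,

$$\hat r'=c^+\big(\Psi(r)^2-\hat r\big),\qquad r'=c^-\big(\Psi(\hat r)-r\big),$$

and let $B_0$ be given by $3/4\le|c|\le5/4$ and $|r|,|\hat r|\le2$. Apply Theorem 2 with $\delta$ small. Consider the trajectories starting from the loop $\Sigma(-j,e^{j\vartheta},e^{j\vartheta})$, with $\vartheta\in\mathbb R/2\pi\mathbb Z$.

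By the register estimates above, these trajectories stay in $B_0$. When $c$ first crosses the positive real axis, $r$ is within $0.1$ of $e^{j\vartheta}$. At each later crossing, $r$ is within $0.1$ of $\Psi(r_{\rm old})^2$, where $r_{\rm old}$ is its value at the preceding crossing.

Let $\mathcal S$ be the closure of the set of all these crossing states. It is compact. The inequalities pass to the closure and the crossings are transversal, so the return map $\mathcal P:\mathcal S\to\mathcal S$ is continuous.

On $\mathcal S$, the angle $\phi:=\arg r$ satisfies $\phi(\mathcal Pv)=2\phi(v)+e(v)$ modulo $2\pi$, where $e$ is continuous, real, and bounded. As in Franks' construction [14], define

$$\tilde\phi(v):=\phi(v)+\sum_{i\ge0}2^{-i-1}e(\mathcal P^iv).$$

This map is continuous and satisfies $\tilde\phi(\mathcal Pv)=2\tilde\phi(v)$. It is onto the circle, because it has degree one on the loop of first crossings. The angle-doubling map is therefore a factor of $\mathcal P$, and the entropy of $\mathcal P$ is at least $\log2$. ∎
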